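\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{cond}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\title{\bf On Interactions Needed by Quasi-Likelihoods under Partial Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
We determine how many pairs of observations a quasi-likelihood must couple in order to reproduce the moment-based quasi-posterior of a partially identified model with no reduced form. For risks whose terms each involve a bounded number of observations, we find the local minimax order of the total variation error, for every pattern of interactions. At the root-$n$ scale almost all pairs are needed. At a coarser scale $\eps$ the threshold is $\eps^{-4}$ pairs, and below it the worst-case error tends to its largest possible value.

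\medskip
{\small\noindent{\it Some key words:} Generalized method of moments, Gibbs posterior, incomplete U-statistic, partial identification, reduced form, total variation.}

\noindent MSC Classification Codes: 62F15, 62C20.

\section{Introduction}

When a parameter $\theta$ is only partially identified, a posterior distribution has two tasks. It should learn what the data can determine, and it should remain spread over the values that the data cannot tell apart. The second task is automatic when the likelihood depends only on an identified reduced-form parameter.

Jiang (2016) showed that a quasi-posterior can perform both tasks without a reduced form. He considers a quasi-likelihood $e^{-nR_n(\lambda,\theta)}$ which concentrates in a nuisance parameter $\lambda$ for each $\theta$, while its integral over $\lambda$ says little or nothing about $\theta$. The quasi-posterior then settles on a tube of width $n^{-1/2}$ around a curve $\lambda=\lambda(\theta)$, and the prior distributes the mass along the tube.

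That theory is stated for a general empirical risk $R_n$. In all of its examples, however, $R_n$ is a generalized method of moments (GMM) criterion. Apart from weighting and constants, it is
\begin{equation}\label{double}
|\bar m(\theta)-\lambda|^2=\frac1{n^2}\sum_{i,j}\{m(W_i,\theta)-\lambda\}^T\{m(W_j,\theta)-\lambda\},
\end{equation}
in which every observation interacts with every other. In an ordinary empirical risk or log-likelihood, no two observations interact. We ask whether this difference is essential. {\em In the absence of a reduced form, how much interaction must a quasi-likelihood contain to have the same limit?}

We answer this for all risks that are sums of terms involving a bounded number of observations each. The terms are otherwise arbitrary. They may change with $n$, and they need not be smooth, integrable or built from the moment function. The best total variation error, locally uniformly in the data distribution, has the order of an explicit least squares functional of the graph of interacting pairs. Three consequences follow.

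1. (Almost all pairs are needed.) At the usual width $n^{-1/2}$, the best error is of the order of the square root of the fraction of missing pairs. For example, suppose that the sample is split in half and that the quasi-posterior from one half is the prior for the other. No pair of risks in our class then recovers the pooled answer.

2. (A fourth-power law.) A wider tube, of width $\eps\gg n^{-1/2}$, can be obtained from $N$ well-spread pairs if and only if $N\eps^4\to\infty$. Thus $n/2$ disjoint pairs suffice when $\eps\gg n^{-1/4}$, and no risk with $O(n)$ terms does better.

3. (Spurious identification.) If $N\eps^4\to0$, the quasi-posterior is asymptotically singular to the target along some local sequence of distributions. If it learns $\lambda$ given $\theta$ in the usual way, then its marginal for $\theta$ is itself asymptotically singular to the correct limit. Working likelihoods for independent data and Gibbs posteriors with additive losses have $N=0$, so this applies to them however slowly $\eps\to0$.

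\subsection{Related works}

For limiting posteriors with a reduced form, see Poirier (1998) and Moon and Schorfheide (2012). The quasi-posteriors of Chernozhukov and Hong (2003) have been studied under partial identification by Liao and Jiang (2010), Jiang (2016), and Chen, Christensen and Tamer (2018). Chernozhukov, Hansen, Kong and Wang (2025) put a prior on $\lambda$ and allow growing dimensions. These papers analyze a given criterion. We optimize over criteria, in a class that includes the loss-based posteriors of Jiang and Tanner (2008) and Bissiri, Holmes and Walker (2016).

The closest negative result that we know comes from the theory of elicitation. Fissler, Frongillo, Hlavinov\'a and Rudloff (2021, Proposition 3.3) observe that if the sets of minimizers of an expected loss under two distributions meet, then the minimizers under a proper mixture form exactly their intersection. A single-observation loss therefore cannot have a family of crossing moment curves as its sets of minimizers. Casalaina-Martin, Frongillo, Morgan and Waggoner (2017) show that losses involving two observations can overcome obstructions of this kind; the double sampling of Baird (1995) is an earlier instance. These results concern the expectation of a fixed loss, which does not depend on how many pairs are used. Our lower bounds concern the random quasi-posterior, and they continue to apply when the loss has exactly the right population minimizers.

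Our upper bound uses weighted incomplete U-statistics, an idea that goes back to Blom (1976). Miglioli and Awan (2025) and Ke (2026) give recent results on such statistics for a given kernel. Our main contribution is the converse, which holds for all kernels and all graphs. Its proof borrows the moment comparison for polynomials used by Mossel, O'Donnell and Oleszkiewicz (2010), and a noise sensitivity theorem of Harsha, Klivans and Meka (2014), found independently by Diakonikolas, Raghavendra, Servedio and Tan (2014). The idea that a polynomial becomes well behaved when most of its variables are fixed at random is also known; see Kabanets, Kane and Lu (2017).

\section{Examples}\label{ex}

The following models are from Jiang (2016). Each is described by a moment function $m(W,\theta)$ and a constraint on $\lambda=Em(W,\theta)$.

\subsection{Rounded data}

Here $m=\theta-W$ and $\lambda\in[0,1]$. For any moment function,
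\begin{equation}\label{anova}
\frac1n\sum_i|m(W_i,\theta)-\lambda|^2=|\bar m(\theta)-\lambda|^2+\frac1n\sum_i|m(W_i,\theta)-\bar m(\theta)|^2 .
\end{equation}
In this example the last term is free of $\theta$. The additive risk on the left thus gives the same quasi-posterior as (\ref{double}), and no interaction is needed.

\subsection{Endogenous regression with biased error}

Here $m=Y-g(X\theta)$, and $\lambda$ is the mean of an error that may be correlated with $X$. The last term of (\ref{anova}) is now the residual variance. The additive risk concentrates at a least squares coefficient, although the model gives no reason to prefer that value. One might hope to avoid this with a better loss. Result (iii) below shows that no additive loss will do.

\subsection{Interval regression and interval quantile regression}

The response is known to lie in $[L,U]$, and $Z$ is a vector of nonnegative instruments. With $g=g(X^T\theta)$, the moment functions for the mean and for the $\alpha$-quantile are
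$$
\big(Z(g-L),\ Z(U-L)\big)\quad\mbox{and}\quad\big(Z\{\alpha-I(U\le g)\},\ Z\,I(L\le g<U)\big),
$$
and the constraint is $0\le\lambda_1\le\lambda_2$. The mean model typically needs interactions once a covariate is present. The quantile model needs them even without covariates. Precise conditions are in Section \ref{verify}.

\section{A general framework}

Let $W_1,\dots,W_n$ be independent random vectors with law $P$. Let $\Theta$ be a Borel subset of a Euclidean space, let $m(w,\theta)\in\mathbb R^k$ be measurable, and write $\lambda_P(\theta)=E_Pm(W,\theta)$. The prior density is $p(\theta)p(\lambda|\theta)$, with any constraint on $\lambda$ included in the second factor. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_1$ norm. Two densities are thus at distance at most $2$.

(I) {\em The target.} For a nonrandom positive definite matrix $v(\theta)$ and a width $\eps=\eps_n$, put
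\begin{equation}\label{target}
q_n(\lambda,\theta)\propto\frac{p(\theta)p(\lambda|\theta)}{\sqrt{\det v(\theta)}}\exp\Big[-\frac{\{\bar m(\theta)-\lambda\}^Tv(\theta)^{-1}\{\bar m(\theta)-\lambda\}}{2\eps^2}\Big].
\end{equation}
The choice $\eps=n^{-1/2}$ gives the GMM quasi-posterior of Jiang (2016). Fix a law $P_0$, write $\lambda_0=\lambda_{P_0}$, and let $e(w,\theta)=v(\theta)^{-1/2}\{m(w,\theta)-\lambda_0(\theta)\}$. Errors will be evaluated over the neighborhoods
$$
\mathcal P_n=\{P\ll P_0:\ |dP/dP_0-1|\le a_n\}.
$$

\begin{cond}\label{scale}(On the scales.) $\eps_n\ge n^{-1/2}$, $a_n\to0$ and $a_n/\eps_n\to\infty$.
\end{cond}

\begin{cond}\label{tail}(On the tails.) $\sup_\theta E_{P_0}\exp\{|e(W,\theta)|^2/C\}\le2$ for some $C<\infty$.
\end{cond}

\begin{cond}\label{prior}(On the prior.) The density $p(\lambda|\theta)$ is bounded by a constant $\bar p$, and it is continuous in $\lambda$ at $\lambda_0(\theta)$ for almost every $\theta$. The identification region $\Theta_0=\{\theta:p(\lambda_0(\theta)|\theta)>0\}$ has positive prior probability.
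\end{cond}

``Almost every $\theta$'' always refers to the prior. Under these conditions the $\theta$-marginal of $q_n$ converges to the limit found by Jiang (2016), whatever the width:
$$
q_\infty(\theta)\propto p(\theta)p(\lambda_0(\theta)|\theta).
$$

(II) {\em The competitors.} Let $G=G_n$ be a graph on $\{1,\dots,n\}$, and let $N=N_n$ be the number of ordered pairs of adjacent vertices. A {\em quasi-posterior of order $r$ on $G$} is a density
\begin{equation}\label{class}
f_n(\lambda,\theta)\propto\exp\Big\{-\sum_AR_A\big((W_i)_{i\in A};\lambda,\theta\big)\Big\},
\end{equation}
where $A$ runs over the cliques of $G$ with at most $r$ vertices. Singletons count as cliques, and so does the empty set, whose term contains the prior. The $R_A$ are arbitrary measurable functions with values in $(-\infty,\infty]$, and they may depend on $n$. We require only that the normalizing constant be finite and positive almost surely under $P_0$.

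(III) {\em The size of the missing part.} For a symmetric $n\times n$ matrix $u$ with zero diagonal, row sums $u_{i+}$ and total $u_{++}$, define
$$
|u|_\eps^2=\eps^{-4}\sum_{i,j}u_{ij}^2+\eps^{-2}\sum_iu_{i+}^2+u_{++}^2 .
$$
Let $J$ be the matrix with zero diagonal and all other entries $1$, and put
\begin{equation}\label{gamma}
\gamma_n=\min\big\{|w-n^{-2}J|_\eps:\ w\mbox{ symmetric and supported on the edges of }G\big\}.
\end{equation}
Taking $w=0$ shows that $\gamma_n^2\le3$. Expand the quadratic form in (\ref{target}) as in (\ref{double}), and replace the off-diagonal weights $n^{-2}$ by the minimizing $w_{ij}$. Call the resulting quasi-posterior $f_n^*$. It has order $2$ on $G$ and does not involve $P_0$.

(IV) {\em Absence of a reduced form.} We use a weak and a strong version.

\begin{cond}\label{weak}(No reduced form for the criterion.) The kernel $K_\theta(w,w')=e(w,\theta)^Te(w',\theta)$, as an element of $L_2(P_0\times P_0)$, is not almost everywhere constant in $\theta\in\Theta_0$.
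\end{cond}

\begin{cond}\label{strong}(No reduced form on any part of the region.) Let $H(\theta)\subset L_2(P_0)$ be the span of the components of $e(\cdot,\theta)$. Then $H(\theta_1)\ne H(\theta_2)$ for almost every pair $(\theta_1,\theta_2)\in\Theta_0^2$.
\end{cond}

Condition \ref{strong} does not depend on $v$. It implies Condition \ref{weak}, because $H(\theta)$ is the range of the operator with kernel $K_\theta$.

\begin{thm}
Assume Conditions \ref{scale}--\ref{prior}, and fix $r\ge2$.

(i) If $\gamma_n\to0$, then $\|f_n^*-q_n\|=O_p(\gamma_n)$ along every sequence $P_n\in\mathcal P_n$.

(ii) Under Condition \ref{weak} there is $c>0$ such that, for all large $n$, every graph $G$ and every quasi-posterior $f_n$ of order $r$ on $G$,
$$
\sup_{P\in\mathcal P_n}P\big(\|f_n-q_n\|\ge c\gamma_n\big)\ge c .
$$

(iii) Assume Condition \ref{strong} and $N_n\eps_n^4\to0$. For any quasi-posteriors $f_n$ of order $r$ on $G_n$, there is a sequence $P_n\in\mathcal P_n$ along which $\|f_n-q_n\|\to2$ in probability.

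Suppose also that along this sequence, for almost every $\theta\in\Theta_0$, the conditional density under $f_n$ of $\{\lambda-\tilde\lambda(\theta)\}/\eps_n$ given $\theta$ converges in $L_1$, in probability, to a normal density, for some $\tilde\lambda(\theta)=\lambda_{P_n}(\theta)+O_p(\eps_n)$. Then the $\theta$-marginal satisfies $\int|f_n(\theta)-q_\infty(\theta)|d\theta\to2$ in probability.

(iv) If Condition \ref{weak} fails, then the GMM criterion has a reduced form on $\Theta_0$, and some quasi-posterior with $N=0$ satisfies $\|f_n-q_n\|=o_p(1)$ along every sequence $P_n\in\mathcal P_n$.
\end{thm}

\begin{rem}
The rate is easy to evaluate. Let $\rho=\{n(n-1)-N\}/n^2$ be the fraction of missing pairs. Then
\begin{equation}\label{eval}
\gamma_n^2\ \ge\ \frac{\rho}{n^2\eps^4}+\frac{\rho^2}{1+N\eps^4},
\end{equation}
and for a regular graph $\gamma_n^2$ is at most twice the right side. To see this, put $u=w-n^{-2}J$, and let $y$ be the sum of $u$ over adjacent pairs. Then $\sum u_{ij}^2\ge\rho/n^2+y^2/N$ (with $0/0=0$) and $u_{++}=y-\rho$. Minimizing over $y$ gives (\ref{eval}). On a regular graph take $u$ constant on the edges. The preceding inequality becomes an equality, and the middle term of $|u|_\eps^2$ is $u_{++}^2/(n\eps^2)\le u_{++}^2$. In particular,
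$$
\gamma_n\asymp(1+N\eps^4)^{-1/2}\quad\mbox{for regular graphs with }N\le n^2/2 .
$$
Combining (\ref{eval}) with the choice $u=0$ on the edges gives
$$
\rho\le\gamma_n^2\le3\rho\quad\mbox{for every graph, when }\eps=n^{-1/2}.
$$
These formulas yield the first two consequences in the Introduction.
\end{rem}

\begin{rem}
The extra hypothesis in (iii) is the conditional normality required in Condition 2 of Jiang (2016), here stated with the prior included. So a risk with few interactions cannot have both that property and the correct marginal limit, locally uniformly in $P$. Some uniformity is indispensable: when $n\eps^2\to\infty$, a quasi-posterior designed for one known $P_0$ needs no data. Condition \ref{scale} asks for little, since $a_n/\eps_n$ may diverge arbitrarily slowly.
\end{rem}

\section{Proofs}

\subsection{Preliminaries}

Replacing $(m,\lambda)$ by $(v^{-1/2}m,v^{-1/2}\lambda)$ preserves $L_1$ distances and the class (\ref{class}). We use only the boundedness, continuity and positivity properties of $p(\lambda|\theta)$, so we may assume $v=I$. We take $n$ large, often omit it as a subscript, and write $\phi$ for the standard normal density on $\mathbb R^k$. Constants $C$ do not depend on $n$, $G$ or $f$.

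We have
$$
q=B_n^{-1}p(\theta)p(\lambda|\theta)\,\eps^{-k}\phi\big(\{\lambda-\bar m(\theta)\}/\eps\big),\qquad B_n\le\bar p .
$$
Along any $P_n\in\mathcal P_n$, and for almost every $\theta$, the bounded variable $\int p(\bar m(\theta)+\eps t|\theta)\phi(t)dt$ tends in probability to $p(\lambda_0(\theta)|\theta)$. As in Jiang (2016), Fubini's theorem and bounded convergence then give
\begin{equation}\label{basic}
B_n\to\int p(\theta)p(\lambda_0(\theta)|\theta)d\theta>0,\qquad\int|q(\theta)-q_\infty(\theta)|d\theta\to0
\end{equation}
in probability.

For the lower bounds we may assume that every $R_A$ is finite. Indeed, fix $n$, write $z=(\lambda,\theta)$, and let $T>0$. For $|z|\le T$, replace $R_A$ by $(2^n+1)T$ wherever $|R_A|>T$. For $|z|>T$, replace the whole sum by $T+|z|^2$. On the set where a change is made, the integrals of the old and the new unnormalized densities both tend to zero almost surely as $T\to\infty$. Since $dP^n/dP_0^n\le2^n$, the expected $L_1$ change in $f$ can be made arbitrarily small, uniformly over $\mathcal P_n$.

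Fix bounded functions $\psi_1,\psi_2,\dots$ that form a dense subset of the mean-zero subspace of $L_2(P_0)$. The following lemma is standard. We include the usual induction because we need vector coefficients.

\begin{lem}\label{hyper}
Let $g_1,\dots,g_n$ be independent random vectors with mean zero, identity covariance and $E|g_i|^4\le\beta$. Let $F$ be a polynomial of degree at most $r$, affine in each $g_i$, with coefficients in a Euclidean space. There is $c_*=c_*(r,\beta)>0$ such that
$$
\Pr(|F|>y)<c_*\quad\mbox{implies}\quad E|F|^2\le4y^2 .
$$
\end{lem}

\begin{proof}
We show that $E|F|^4\le b^r(E|F|^2)^2$, with $b=\max(16,3\beta)$, by induction on $n$. Write $F=A+B$ with $B=\sum_lg_{nl}B_l$, where $A$ and $\tilde B=(B_l)_l$ do not involve $g_n$, and $\tilde B$ has degree at most $r-1$. Pointwise,
$$
|F|^4\le|A|^4+4|A|^2\langle A,B\rangle+8|A|^2|B|^2+3|B|^4 .
$$
Integrate over $g_n$, and then use the Cauchy--Schwarz inequality and the induction hypothesis. With $x=E|A|^2$ and $x'=E|\tilde B|^2$, this gives
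$$
E|F|^4\le b^rx^2+8b^{r-1/2}xx'+3\beta b^{r-1}x'^2\le b^r(x+x')^2=b^r(E|F|^2)^2 .
$$
The Paley--Zygmund inequality now gives the claim with $c_*=9/(16b^r)$.
\end{proof}

We will use one coupling twice. Let $Q^+$ and $Q^-$ be two laws, and draw independent {\em candidates} $W_i^\pm\sim Q^\pm$. Let $\sigma_i$ be independent signs with mean $s$, independent of the candidates. Then $D^\sigma=(W_i^{\sigma_i})_{i\le n}$ is a random sample from
\begin{equation}\label{couple}
\tfrac12(1+s)Q^++\tfrac12(1-s)Q^- .
\end{equation}
Given the candidates, any log ratio $\log\{f(z)/f(z')\}$ computed from $D^\sigma$ has the form $\sum_A\hat S(A)\prod_{i\in A}\sigma_i$, where $A$ runs over the cliques of $G$ of size at most $r$. We call such a function a {\em clique polynomial}.

\subsection{Proof of results (i) and (iv)}

Let $P\in\mathcal P_n$ and $u=w-n^{-2}J$, with $w$ the minimizer in (\ref{gamma}). Fix $\theta$, and write $x_i=m(W_i,\theta)-\lambda_P(\theta)$ and $\lambda=\lambda_P(\theta)+\eps t$. Then $f^*\propto q\exp(\ell)$, where
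$$
\ell=-\frac1{2\eps^2}\sum_{i\ne j}u_{ij}x_i^Tx_j+\frac1\eps\,t^T\sum_iu_{i+}x_i-\frac12u_{++}|t|^2 .
$$
Let $t$ have law $N(\bar x/\eps,I)$ given the data. By Conditions \ref{scale} and \ref{tail}, the sub-Gaussian norms of $x_i$ and $t$ are at most $C$, and that of $\eps^{-1}\sum u_{i+}x_i$ is at most $C\gamma$. The last two terms of $\ell$ therefore have sub-exponential norm at most $C\gamma$.

The same holds for the first term, by the Hanson--Wright inequality (Rudelson and Vershynin 2013) applied to each coordinate. We use it in this form: for independent centered $y_i$ of bounded sub-Gaussian norm, $\sum_{i\ne j}u_{ij}y_iy_j$ has sub-exponential norm at most $C(\sum u_{ij}^2)^{1/2}$.

Hence $E\exp\{|\ell|/(C\gamma)\}\le2$. By convexity, $E|\exp(\ell)-1|\le C\gamma$ once $C\gamma\le1$, uniformly in $\theta$ and $P$. Integrating over $\theta$ gives
$$
E_P\Big[B_n\int q\,|\exp(\ell)-1|\Big]\le\bar p\,C\gamma .
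$$
In particular $f^*$ is well defined. Since $\|f^*-q\|\le2\int q|\exp(\ell)-1|$, result (i) follows from (\ref{basic}).

For (iv), there is $\theta_1$ with $K_\theta=K_{\theta_1}$ for almost every $\theta\in\Theta_0$. For such $\theta$ we have $|E_{P_0}\psi e(\cdot,\theta)|=|E_{P_0}\psi e(\cdot,\theta_1)|$ for all $\psi\in L_2(P_0)$. Hence $e(W,\theta)=O(\theta)e(W,\theta_1)$ almost surely, for an orthogonal matrix $O(\theta)$. The criterion then depends on the parameters only through $O(\theta)^T\{\lambda-\lambda_0(\theta)\}$, which is a reduced form. Moreover, the last term of (\ref{anova}) is free of $\theta$. Use the left side of (\ref{anova}) in (\ref{target}), and restrict the prior to $\Theta_0$. The result has $N=0$ and equals $q$ conditioned on $\Theta_0$, so (\ref{basic}) proves (iv). If $K_\theta$ is constant on all of $\Theta$, no restriction is needed and the error is zero. Q.E.D.

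\subsection{Proof of result (ii)}

We may assume $\gamma>0$. The plan is to extract from an accurate $f$ a matrix that is too good for (\ref{gamma}).

\subsubsection{Reduction to two parameter points}

By Condition \ref{weak} and density, $|E_{P_0}\psi_je(\cdot,\theta)|^2$ is not almost everywhere constant on $\Theta_0$ for some $j$. Rescale this $\psi_j$ to a function $\psi$ with $|\psi|\le1$. There are $\delta>0$ and sets $\Theta_1,\Theta_2\subset\Theta_0$ of positive prior probability such that
\begin{equation}\label{gap}
|E_{P_0}\psi e(\cdot,\theta)|^2-|E_{P_0}\psi e(\cdot,\theta')|^2\ge\delta\qquad(\theta\in\Theta_1,\ \theta'\in\Theta_2),
\end{equation}
and such that $p(\lambda|\theta)\ge\delta$ when $\theta\in\Theta_1\cup\Theta_2$ and $|\lambda-\lambda_0(\theta)|\le\delta$. For $a=1,2$, let $\nu_a$ be the density of $(\lambda_0(\theta)+\eps t,\theta)$, where $\theta$ follows the prior conditioned on $\Theta_a$ and $t$ is independent and uniform on the unit ball.

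Use (\ref{couple}) with $Q^\pm=(1\pm\psi)P_0$. Signs of mean $s$ produce a sample from $P_s=(1+s\psi)P_0$. We use the values $s\in\mathcal S=\{0,\eps,\dots,r\eps\}$, for which $P_s\in\mathcal P_n$ and $s\le1/2$. Put
$$
\Delta_i(\theta)=\tfrac12\{m(W_i^+,\theta)-m(W_i^-,\theta)\},\qquad E\Delta_i(\theta)=E_{P_0}\psi e(\cdot,\theta).
$$
Standardize the vector $(\Delta_i(\theta),\Delta_i(\theta'))$ on the range of its covariance. Its fourth moment is finite. Hence it is at most some $\beta\ge3$ on a set of pairs of $\nu_1\times\nu_2$-probability at least $1/2$. A standardized sign of mean $s\in[0,1/2]$ has fourth moment at most $3$. Let $c_*=c_*(r,\beta)$, and fix $\eta>0$ with $12(r+1)\eta<c_*^2$.

Suppose that, for some $c\in(0,\eta]$,
\begin{equation}\label{suppose}
P_s(\|f-q\|\ge c\gamma)<c\qquad\mbox{for all }s\in\mathcal S .
\end{equation}
Under each $P_s$ we have $E|\bar m(\theta)-\lambda_0(\theta)|^2\le C\eps^2$. Also $B_n\le\bar p$. So there is $c_1>0$, independent of $c$, such that $q(z)\ge c_1\nu_a(z)$ with $P_s^n\times\nu_a$-probability at least $1-\eta$. Put $x=c\gamma/(c_1\eta)$, and take $c$ so small that $x\le1/2$. When $\|f-q\|<c\gamma$, Markov's inequality gives
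$$
\nu_a\{z:\ q\ge c_1\nu_a,\ |f/q-1|>x\}\le\eta .
$$
Thus $|\log(f/q)|\le2x$ with $P_s^n\times\nu_a$-probability at least $1-3\eta$. By averaging, we can choose nonrandom points $z=(\lambda,\theta)$ and $z'=(\lambda',\theta')$, satisfying (\ref{gap}) and the fourth moment bound, such that
\begin{equation}\label{twopoints}
\sum_{s\in\mathcal S}P_s(|V|>4x)\le12(r+1)\eta<c_*^2,\qquad V=\log\frac{f(z)}{f(z')}-\log\frac{q(z)}{q(z')} .
\end{equation}

\subsubsection{Extraction of the weights}

Given the candidates, $V$ is a multilinear polynomial in $\sigma$ of degree at most $r$. By (\ref{twopoints}), Markov's inequality and Lemma \ref{hyper}, there is an event $\mathcal E$ for the candidates, of probability greater than $1-c_*$, on which
\begin{equation}\label{parseval}
\sum_{A}(1-s^2)^{|A|}\{\partial_AV(s\one)\}^2\le64x^2\qquad(s\in\mathcal S).
\end{equation}
Here $A$ runs over all subsets, $\partial_A$ is the mixed derivative, and the left side is the conditional second moment of $V$.

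Define $u_{ij}=\eps^2\partial_i\partial_jV(0)$. On $\mathcal E$, the case $s=0$ of (\ref{parseval}) gives $\eps^{-4}\sum u_{ij}^2\le Cx^2$. Next, $V(s\one)$ and $\nabla V(s\one)$ are polynomials in $s$ of degree at most $r$, and their norms are at most $Cx$ at the $r+1$ points of $\mathcal S$. By Lagrange interpolation, their $j$th derivatives at zero have norm at most $Cx\eps^{-j}$. Since
$$
u_{i+}=\eps^2\frac d{ds}\partial_iV(s\one)\Big|_{s=0},\qquad u_{++}=\eps^2\frac{d^2}{ds^2}V(s\one)\Big|_{s=0},
$$
we conclude that $|u|_\eps\le Cx$ on $\mathcal E$.

If $i\ne j$ are not adjacent, then $f$ contributes nothing to $u_{ij}$. From the form of $q$,
$$
u_{ij}=n^{-2}\kappa_{ij},\qquad\kappa_{ij}=\Delta_i(\theta)^T\Delta_j(\theta)-\Delta_i(\theta')^T\Delta_j(\theta').
$$
Define $\kappa_{ij}$ by this formula for all $i\ne j$, and put $\kappa_{ii}=0$. Let $\Pi$ be the projection, orthogonal for $|\cdot|_\eps$, whose kernel consists of the matrices supported on the edges of $G$. Then $\Pi u=n^{-2}\Pi\kappa$ and $\gamma=n^{-2}|\Pi J|_\eps$.

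The random matrix $n^{-2}\Pi\kappa$ has norm at most $Cx$ on $\mathcal E$. It is a polynomial of degree at most two in the standardized vectors $(\Delta_i(\theta),\Delta_i(\theta'))$, affine in each. Lemma \ref{hyper} and Jensen's inequality give $n^{-2}|\Pi E\kappa|_\eps\le2Cx$. By (\ref{gap}), $E\kappa=\bar\kappa J$ with $\bar\kappa\ge\delta$. Therefore
$$
\delta\gamma\le2Cx=\frac{2Cc}{c_1\eta}\,\gamma .
$$
This is false for small $c$, so (\ref{suppose}) fails. Q.E.D.

\subsection{Proof of result (iii)}

Move $P$ in a direction that shifts $\lambda_P(\theta_2)$ and fixes $\lambda_P(\theta_1)$. If $f$ follows the tube, the odds of a fixed point over $\theta_2$ against a point of the tube over $\theta_1$ must rise and then fall as the tube passes. We first show that a sparse risk cannot produce such a peak.

\subsubsection{Sparse polynomials have no peaks}

We use Theorem 1.3 of Harsha, Klivans and Meka (2014). Let a real polynomial of degree $d$ be evaluated at independent uniform signs, and flip each sign independently with probability $\delta$. The theorem states that the sign of the polynomial changes with probability at most $C_d\delta^{1/(4d+6)}$, where $C_d$ depends only on $d$.

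Let $\xi_i$ be independent and uniform on $[-1,1]$. The signs $\sigma_i(s)=\mathrm{sign}(\xi_i+s)$ have mean $s$.

\begin{lem}\label{peak}
Fix $r$ and $M$. Suppose that $b=b_n\to0$ and $Nb^4\to0$. Then
$$
\Pr\Big[\,|S(\sigma(s_0))|\le M,\ \ \max_{a=1,2}S(\sigma(s_a))<S(\sigma(s_0))-1\Big]\to0,
$$
uniformly over clique polynomials $S$ and over $-b\le s_1<s_0<s_2\le b$.
\end{lem}

\begin{proof}
{\em Step 1: vertices of high degree.} At most $N^{1/4}$ vertices have degree above $N^{3/4}$. With probability at least $1-bN^{1/4}\to1$, none of their signs changes on $[-b,b]$. Conditioning on their $\xi_i$, we may assume that all degrees are at most $N^{3/4}$.

{\em Step 2: reduction to a bounded second moment.} Fix $\delta\in(0,1/2)$, and let $I=\{i:|\xi_i+s_0|\le\delta\}$. Let $\mathcal F$ be generated by $I$ and $(\xi_i)_{i\notin I}$, and put
$$
\pi=\Pr\{|S(\sigma(s_0))|>M\mid\mathcal F\}.
$$
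Then $2E\pi(1-\pi)$ is the probability that the indicator of $S^2>M^2$ changes when the signs in $I$ are redrawn.

To bound this probability, condition on $I'=\{i:|\xi_i+s_0|\le1/2\}$ and on the $\xi_i$ outside $I'$. The signs $\sigma_i(s_0)$ in $I'$ are uniform, and the redrawing flips each independently with probability $\delta$. The cited theorem, with $d=2r$, gives $E\pi(1-\pi)\le C\delta^{1/(8r+6)}$. With $c_*=c_*(r,1)$, it follows that
\begin{equation}\label{restrict}
\Pr\{|S(\sigma(s_0))|\le M,\ \pi\ge c_*\}=E[(1-\pi);\ \pi\ge c_*]\le C\delta^{1/(8r+6)}/c_* .
\end{equation}
On $\{\pi<c_*\}$, Lemma \ref{hyper} bounds the conditional second moment of $S(\sigma(s_0))$ by $4M^2$.

Once $2b<\delta$, the signs outside $I$ are the same at $s_0$, $s_1$ and $s_2$. Given $\mathcal F$, the variables $(\xi_i+s_0)/\delta$, $i\in I$, are independent and uniform on $[-1,1]$. The conditional problem is thus the original one with $s_0=0$ and with $2b/\delta$ in place of $b$. Since $\delta$ is arbitrary in (\ref{restrict}), it suffices to prove the lemma when $s_0=0$ and $\sum_A\hat S(A)^2\le4M^2$.

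{\em Step 3: linearization.} Write $\sigma=\sigma(0)$ and $y=\sigma(s)-s\one$, where $|s|\le b$. By Taylor's formula,
$$
S(\sigma(s))=\sum_{l=0}^rs^lS_l(y),\qquad\hat S_l(A)=\sum_{|B|=l,\ B\cap A=\emptyset}\hat S(A\cup B).
$$
We have $Ey_i=0$, $Ey_i^2=1-s^2$ and $Ey_i\sigma_i=1-|s|$. So every multilinear polynomial $g$ of degree at most $r$ satisfies
\begin{align}
E\{g(y)-g(\sigma)\}^2&=\sum_A\hat g(A)^2\{(1-s^2)^{|A|}+1-2(1-|s|)^{|A|}\}\nonumber\\
&\le2rb\sum_{A\ne\emptyset}\hat g(A)^2 .\label{stable}
\end{align}
For $A\ne\emptyset$, the sum defining $\hat S_1(A)$ has at most $N^{3/4}$ nonzero terms. By the Cauchy--Schwarz inequality, $\sum_{A\ne\emptyset}\hat S_1(A)^2\le4rM^2N^{3/4}$.

For $l\ge2$, the number of cliques of size $l$ is at most $\mathrm{tr}\,\Gamma^l\le(\mathrm{tr}\,\Gamma^2)^{l/2}\le N^{l/2}$, where $\Gamma$ is the adjacency matrix. In the same way, $ES_l(y)^2\le2^{r+2}M^2N^{l/2}$. Applying (\ref{stable}) to $S_0=S$ and to $S_1$, we obtain
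$$
E\{S(\sigma(s))-S(\sigma)-sS_1(\sigma)\}^2\le CM^2\Big\{b+(Nb^4)^{3/4}+\sum_{l=2}^r(Nb^4)^{l/2}\Big\}\to0 .
$$
Since $s_1<0<s_2$, one of $s_1S_1(\sigma)$ and $s_2S_1(\sigma)$ is nonnegative. The lemma follows.
\end{proof}

\subsubsection{The overlap with the tube vanishes}

Let $p_0$ be the prior density of $\theta$ conditioned on $\Theta_0$, and define
$$
g_P(\lambda,\theta)=p_0(\theta)\,\eps^{-k}\phi\big(\{\lambda-\lambda_P(\theta)\}/\eps\big).
$$
We claim that
\begin{equation}\label{overlap}
\inf_{P\in\mathcal P_n}E_P\int\min(f,g_P)\to0 .
\end{equation}
Suppose instead that the infimum is at least $\eta_0>0$ along a subsequence. Put
$$
F(x,\theta)=\eps^kf(\lambda_0(\theta)+\eps x,\theta)/p_0(\theta),\qquad\mbox{so that}\quad\iint F\,dx\,p_0(\theta)d\theta\le1 .
$$
Choose a ball centered at zero, with radius $t_0$ and volume $\omega$, outside which $\phi$ has mass at most $\eta_0/3$. Put $\eta=\eta_0/(3\omega)$. Let $t$ be uniform on this ball and let $\theta\sim p_0$, independently of each other and of the data. Since $\phi\le1$, every $P\in\mathcal P_n$ satisfies
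\begin{equation}\label{often}
\Pr\big[F\big(\{\lambda_P(\theta)-\lambda_0(\theta)\}/\eps+t,\ \theta\big)\ge\eta\big]\ge\eta .
\end{equation}
Take two independent copies $(t_1,\theta_1)$ and $(t_2,\theta_2)$, and put $\zeta=\eta^2/10$.

{\em Choice of a direction.} Let $\psi=(\psi_1,\dots,\psi_d)^T$ and $\Psi(\theta)=E_{P_0}\{e(W,\theta)\psi(W)^T\}$. Suppose that $H(\theta_2)\not\subset H(\theta_1)$. Then $\ker\Psi(\theta_1)\not\subset\ker\Psi(\theta_2)$ for all large $d$. Otherwise, on the span of all the $\psi_j$, the linear functionals given by $e(\cdot,\theta_2)$ would vanish on the common kernel of those given by $e(\cdot,\theta_1)$. They would then be linear combinations of the latter, and density would give $H(\theta_2)\subset H(\theta_1)$.

We can therefore fix $d$, a constant $h_0$ and a measurable vector $h=h(\theta_1,\theta_2)$ with $|h|\le h_0$, such that
\begin{equation}\label{direction}
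\Psi(\theta_1)h=0,\qquad|\Psi(\theta_2)h|=2t_0
\end{equation}
on the event $H(\theta_2)\not\subset H(\theta_1)$, apart from a set of probability at most $\zeta$. Elsewhere put $h=0$.

For $\mu$ in a fixed bounded subset of $\mathbb R^d$, the law $P_\mu=(1+\eps\mu^T\psi)P_0$ belongs to $\mathcal P_n$ for large $n$, and $\lambda_{P_\mu}=\lambda_0+\eps\Psi\mu$. Let $M=1/(\zeta\omega)$. Say that a sample is {\em good for $\mu$} if $h\ne0$ and
$$
\eta\le F(\Psi(\theta_1)\mu+t_1,\theta_1)\le M,\qquad F(\Psi(\theta_2)\mu+t_2,\theta_2)\ge\eta,
$$
$$
\sum_{j\in\mathbb Z}F\big(\Psi(\theta_2)(\mu+jh)+t_2,\theta_2\big)\le M .
$$
Let the sample come from $P_\mu$. By (\ref{often}) and Jensen's inequality, the two lower bounds hold together with probability at least $\eta^2$. By symmetry and Condition \ref{strong}, they hold together with $H(\theta_2)\not\subset H(\theta_1)$ with probability at least $5\zeta$. They therefore hold together with $h\ne0$ with probability at least $4\zeta$.

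On $\{h\ne0\}$, each upper bound fails with probability at most $\zeta$, by Markov's inequality. For the sum we use that, by (\ref{direction}), the translates of the ball have disjoint interiors. So the sample is good for $\mu$ with probability at least $2\zeta$.

{\em Many good points on one line.} Fix a large integer $R$. Let $\mu$ be uniform on a cube so large that a shift of length at most $Rh_0$ changes the probability of any set by at most $\zeta$. By averaging, we can fix values of $\mu,t_1,\theta_1,t_2,\theta_2$, depending on $n$, such that
\begin{equation}\label{line}
\frac1R\sum_{j=1}^RP_{\mu+jh}(\mbox{the sample is good for }\mu+jh)\ge\zeta .
\end{equation}
Let $A_0=2h_0\sup|\psi|$. Use (\ref{couple}) with
$$
Q^\pm=(1+\eps\mu^T\psi\pm h^T\psi/A_0)P_0
$$
and with the signs $\sigma(jA_0\eps)$. This gives samples $D_j$ from $P_{\mu+jh}$, for $1\le j\le R$, on one probability space. Call $j$ good if $D_j$ is good for $\mu+jh$. By (\ref{line}), the number $T$ of good indices is at least $\zeta R/2$ with probability at least $\zeta/2$.

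{\em The contradiction.} Write $F_i$ for $F$ computed from $D_i$, and put
$$
z_0=(\Psi(\theta_1)\mu+t_1,\theta_1),\qquad z_j=(\Psi(\theta_2)(\mu+jh)+t_2,\theta_2)\quad(1\le j\le R).
$$
If $j$ is good, then $F_j(z_0)$ and $F_j(z_j)$ both lie in $[\eta,M]$. Given the candidates, $\log\{F(z_j)/F(z_0)\}$ is a clique polynomial. Apply Lemma \ref{peak} with $b=RA_0\eps$. With probability tending to one, every good triple $i<j<l$ satisfies
$$
\max\Big\{\frac{F_i(z_j)}{F_i(z_0)},\frac{F_l(z_j)}{F_l(z_0)}\Big\}\ge\frac{\eta}{3M},\quad\mbox{and hence}\quad\max\{F_i(z_j),F_l(z_j)\}\ge\frac{\eta^2}{3M}.
$$
For each good $i$ we have $\sum_{j\ge1}F_i(z_j)\le M$. So at most $M_1=3M^2/\eta^2$ indices $j$ have $F_i(z_j)\ge\eta^2/(3M)$. Counting triples gives $\binom T3\le M_1T^2$, and therefore $T\le6M_1+3$. This is a contradiction if $\zeta R/2>6M_1+3$. We have proved (\ref{overlap}).

\subsubsection{Completion of the proof}

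Choose $P_n\in\mathcal P_n$ along which the expectation in (\ref{overlap}) tends to zero, and put $g=g_{P_n}$. For any $M\ge1$,
$$
\int\min(f,q)\le M\int\min(f,g)+\int(q-Mg)_+ .
$$
By (\ref{basic}), $q$ has mass $o_p(1)$ outside $\Theta_0$. On $\Theta_0$, in the coordinate $t=\{\lambda-\lambda_{P_n}(\theta)\}/\eps$, its density is at most $\bar pB_n^{-1}p_0(\theta)\phi(t-\bar t(\theta))$, where $E|\bar t(\theta)|^2\le C$. The last integral thus tends to zero in probability as $n\to\infty$ and then $M\to\infty$. Hence $\|f-q\|\to2$.

For the marginal, let $f(t|\theta)$ be the conditional density in the same coordinate. Integrating the inequality
$$
\min\{f(\theta),p_0(\theta)\}\min\{f(t|\theta),M\phi(t)\}\le M\min\{f(\theta)f(t|\theta),p_0(\theta)\phi(t)\}
$$
gives
$$
\int\min\{f(\theta),p_0(\theta)\}d\theta\le M\int\min(f,g)+\iint\{f(t|\theta)-M\phi(t)\}_+dt\,p_0(\theta)d\theta .
$$
Under the additional hypothesis, $f(t|\theta)$ is asymptotically a normal density with a tight random center. For almost every $\theta$, the expectation of the inner integral therefore tends to zero as $n\to\infty$ and then $M\to\infty$. It is bounded by one, so the same holds for the double integral. The left side is thus $o_p(1)$. Since $q_\infty\le Cp_0$, the claim follows. Q.E.D.

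\section{Regularity conditions for the examples}\label{verify}

Take $v=I$, and let $\Lambda$ be the constraint set for $\lambda$.

Condition \ref{tail}: This holds in all the examples of Section \ref{ex} if $Z$ and $g$ are bounded on the relevant domain and the observed responses are sub-Gaussian. In the quantile model a bounded $Z$ is enough.

Condition \ref{prior}: Suppose that $p(\lambda|\theta)$ is bounded, is positive and continuous in the interior of $\Lambda$, and vanishes outside $\Lambda$. It then suffices that $\lambda_0(\theta)$ lie in $\Lambda$ with positive prior probability, and on the boundary of $\Lambda$ with prior probability zero. These two requirements are Conditions 4 and 7 of Jiang (2016).

Conditions \ref{weak} and \ref{strong}: Both fail for rounded data, where $e=EW-W$ is free of $\theta$. For the other models we check Condition \ref{strong}. Write $g_1$ and $g_2$ for the regression function at $\theta_1$ and $\theta_2$.

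In the endogenous regression, suppose that $Y$ is not a function of $X$. If $H(\theta_1)=H(\theta_2)$, then $Y-g_2=a(Y-g_1)+c$ almost surely. This forces $a=1$, so $g_1-g_2$ is constant. The condition thus holds when $g_1-g_2$ is nonconstant for almost every pair. An example is the linear model with nonconstant $X$.

In the interval regression, suppose that $(L,U)$ has a nonsingular covariance given $(X,Z)$, and that $Z$ contains a constant. Equality of the two spaces gives
$$
g_2-g_1=a^TZ(g_1-L)+b^TZ(U-L)+c .
$$
Taking conditional variances shows that $a^TZ=b^TZ=0$. So it again suffices that $g_1-g_2$ be nonconstant for almost every pair.

In the interval quantile regression, suppose that $Z$ contains a constant and that $(L,U)$ has a positive conditional density on $\{L<U\}$. Given $(X,Z)$, every element of $H(\theta_1)$ is constant on $\{U\le g_1\}$ and on $\{L\le g_1<U\}$. The indicator $I(U\le g_2)$ does not have this property where $g_2\ne g_1$. It therefore suffices that $P_0(g_1\ne g_2)>0$ for almost every pair. This holds even for the intercept-only model $g=\theta$.

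\section{Discussions}

Jiang (2016) extended the limit theory under partial identification in two directions, by allowing a quasi-likelihood and by dispensing with a reduced form. The theorem shows that the second extension forces a particular form of the first. With a reduced form, an additive risk is enough. Without one, a risk of bounded order attains the root-$n$ limit only if it couples almost every pair of observations, as GMM does. This is a constraint on how evidence can be factored. It is not a bound on computing time, since (\ref{double}) can be evaluated from one sample average. In practice, subsets of data should be combined by adding their moment sums before the criterion is formed.

The order $r$ is fixed in our lower bounds. The class includes products of GMM quasi-likelihoods with fixed weights over subsets of any size, overlapping or not, since these have order two. It does not in general include empirical likelihoods or estimated weight matrices on subsets of growing size, nor likelihoods from which further parameters have been integrated out. We do not know whether (ii) and (iii) remain true for every graph when the order is unrestricted.

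\begin{thebibliography}{99}

\bibitem{Ba} Baird, L. (1995). Residual algorithms: reinforcement learning with function approximation. {\it Proceedings of the 12th International Conference on Machine Learning}, 30--37.

\bibitem{BHW} Bissiri, P. G., Holmes, C. C. \& S. G. Walker (2016). A general framework for updating belief distributions. {\it J. R. Statist. Soc. B} 78, 1103--1130.

\bibitem{Bl} Blom, G. (1976). Some properties of incomplete U-statistics. {\it Biometrika} 63, 573--580.

\bibitem{CFMW} Casalaina-Martin, S., Frongillo, R., Morgan, T. \& B. Waggoner (2017). Multi-observation elicitation. {\it Conference on Learning Theory}. arXiv:1706.01394.

\bibitem{CCT} Chen, X., Christensen, T. M. \& E. Tamer (2018). Monte Carlo confidence sets for identified sets. {\it Econometrica} 86, 1965--2018.

\bibitem{CHKW} Chernozhukov, V., Hansen, C. B., Kong, L. \& W. Wang (2025). Plausible GMM: a quasi-Bayesian approach. arXiv:2507.00555.

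\bibitem{CH} Chernozhukov, V. \& H. Hong (2003). An MCMC approach to classical estimation. {\it Journal of Econometrics} 115, 293--346.

\bibitem{DRST} Diakonikolas, I., Raghavendra, P., Servedio, R. A. \& L.-Y. Tan (2014). Average sensitivity and noise sensitivity of polynomial threshold functions. {\it SIAM Journal on Computing} 43, 231--253.

\bibitem{FFHR} Fissler, T., Frongillo, R., Hlavinov\'a, J. \& B. Rudloff (2021). Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. {\it Electronic Journal of Statistics} 15, 1034--1084. Numbering as in arXiv:1910.07912.

\bibitem{HKM} Harsha, P., Klivans, A. \& R. Meka (2014). Bounding the sensitivity of polynomial threshold functions. {\it Theory of Computing} 10, 1--26. Numbering as in arXiv:0909.5175.

\bibitem{J} Jiang, W. (2016). On limiting distribution of quasi-posteriors under partial identification. arXiv:1610.01747.

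\bibitem{JT} Jiang, W. \& M. A. Tanner (2008). Gibbs posterior for variable selection in high-dimensional classification and data mining. {\it The Annals of Statistics} 36, 2207--2231.

\bibitem{KKL} Kabanets, V., Kane, D. M. \& Z. Lu (2017). A polynomial restriction lemma with applications. {\it Proceedings of the 49th ACM Symposium on Theory of Computing}, 615--628.

\bibitem{Ke} Ke, Z. T. (2026). Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048.

\bibitem{LJ} Liao, Y. \& W. Jiang (2010). Bayesian analysis in moment inequality models. {\it The Annals of Statistics} 38, 275--316.

\bibitem{MA} Miglioli, C. \& J. Awan (2025). Incomplete U-statistics of equireplicate designs: Berry--Esseen bound and efficient construction. arXiv:2510.20755.

\bibitem{MS} Moon, H. R. \& F. Schorfheide (2012). Bayesian and frequentist inference in partially identified models. {\it Econometrica} 80, 755--782.

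\bibitem{MOO} Mossel, E., O'Donnell, R. \& K. Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. {\it Annals of Mathematics} 171, 295--341.

\bibitem{P} Poirier, D. J. (1998). Revising beliefs in nonidentified models. {\it Econometric Theory} 14, 483--509.

\bibitem{RV} Rudelson, M. \& R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\it Electronic Communications in Probability} 18, no. 82.

\end{thebibliography}
\end{document}
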